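# Counterfactual Coverage by Elimination: A Short Proof for Causal Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual coverage asks whether the simulators that fit an observational distribution bracket the true value of a counterfactual query. Anonymous (2026) proved that `CaLM`, a Transformer masked according to a causal diagram, achieves coverage with the narrowest possible interval. However, that proof imports a canonical representation theorem for structural causal models and then builds its Transformer in several stages. We give a short, self-contained proof of the full theorem. One elimination identity makes the exogenous variables finite without changing any mechanism, and it needs only Fubini's theorem. One attention head then reads a mechanism's inputs as the digits of a number, which a feed-forward layer looks up. The proof also shows that two layers, one head, and embedding width six suffice for every causal diagram, with layer normalization included.

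## 1 Introduction

Structural causal models (SCMs) give a precise meaning to questions such as *"What would have happened under a different action?"* (Pearl, 2009). Observations and a causal diagram usually determine only a range of answers. The main theorem of Anonymous (2026, Thm. 6) states that the fitted `CaLM` simulators span exactly this range.

The difficulty is that a simulator has finite exogenous domains, whereas the true SCM may have continuous ones. Approximation does not close this gap, because the simulator must fit the observations exactly. The following variant of an example of Rosset et al. (2018) shows the obstacle and the remedy.

**Example 1.** Two drivers have independent reaction times $U_1,U_2$, uniform on $[0,1]$. We observe whether each driver is slow and which one reacts first:
$$Z_1=\mathbf 1\{U_1>\tfrac12\},\qquad Z_2=\mathbf 1\{U_2>\tfrac12\},\qquad Z_3=\mathbf 1\{U_1<U_2\}.$$
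Rounding both times to a common finite grid creates ties, so $P(Z_3=1)$ falls below $1/2$ however fine the grid is. Instead, make $U_1$ uniform on $\{\frac14,\frac34\}$, and then make $U_2$ uniform on $\{\frac18,\frac38,\frac58,\frac78\}$. Each replacement preserves the law of $(Z_1,Z_2,Z_3)$ exactly. □

This leaves two questions: why do such replacements always exist, and how does one masked Transformer evaluate the resulting finite mechanisms? Our contributions are as follows:

1. We obtain the replacements by cancelling one constraint at a time (Lemma 7), without canonical partitions, supporting hyperplanes, or Carathéodory's theorem.
2. We give explicit Transformer weights for any finite collection of mechanisms, using three coordinates, or six with normalization (Lemma 8).
3. We deduce the coverage theorem at full strength (Thm. 4), and we compare the proof with the shortest one we can assemble from earlier work (Sec. 4).

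## 2 Structural Causal Models and Counterfactual Simulators

We work in the setting of Anonymous (2026). The endogenous variables $\mathbf Z=(Z_1,\dots,Z_L)$ have finite domains. A causal diagram $\mathcal G$ specifies parents $\mathbf{Pa}_j\subseteq\{Z_1,\dots,Z_{j-1}\}$ and a set of bidirected edges. A *clique* is a set of vertices joined pairwise by bidirected edges; singletons count as cliques.

**Definition 2** (Compatible SCM)**.** An SCM $\mathcal M$ compatible with $\mathcal G$ consists of mutually independent exogenous *roots* $\mathbf U$, with arbitrary measurable domains, and measurable mechanisms $Z_j=f_j(\mathbf{Pa}_j,\mathbf U_j)$, where $\mathbf U_j\subseteq\mathbf U$. The variables that receive any one root form a clique. Mechanisms may ignore inputs. □

Independent roots are the exogenous structure assumed by the coverage theorem (Anonymous, 2026, Thm. 6 and App. A.3).

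**Counterfactuals.** Let $\mathbf Z_{[\mathbf x]}(\mathbf u)$ be the trajectory obtained at $\mathbf U=\mathbf u$ when the variables $\mathbf X\subseteq\mathbf Z$ are held at $\mathbf x$. Collect these trajectories, over all interventions including the empty one, in the *counterfactual table*
$$T(\mathbf u)=\big(\mathbf Z_{[\mathbf x]}(\mathbf u)\big)_{\mathbf X,\mathbf x}. \tag{1}$$
The table takes finitely many values. A joint query $Q$ asks for the probability of an event about $T$, and a conditional query asks for a ratio of two such probabilities. Thus the law of $T$ determines the observational law and every query.

### 2.1 Counterfactual Coverage

For a simulator class $\Omega$, the *coverage interval* is
$$\mathcal I_Q(\Omega)=\Big[\inf_{\mathcal S\in\Omega}P^{\mathcal S}(Q),\ \sup_{\mathcal S\in\Omega}P^{\mathcal S}(Q)\Big].$$
The *error* $\delta_Q(\Omega)$ is the distance from the true value $P^{\mathcal M^*}(Q)$ to this interval. Coverage means that the error is zero.

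## 3 Coverage for Masked Transformers

**Definition 3** (`CaLM`; Anonymous, 2026, Def. 5)**.** A `CaLM` simulator has independent finite roots: one for each maximal clique, supplied to that clique, and optionally private ones. Each endogenous or exogenous variable has a value token encoding its identity and value. Each $Z_j$ also has a block $C_j$ of computation tokens and a readout token $R_j$, whose embeddings contain no values. One shared Transformer processes the tokens, with this mask in every layer:

1. Value tokens see only themselves.
2. A token of $C_j$ sees itself, earlier tokens of $C_j$, and the value tokens of $\mathbf{Pa}_j$ and $\mathbf U_j$.
3. $R_j$ sees only $C_j$.

All other operations are positionwise. The largest logit at $R_j$ gives $Z_j$, with a fixed rule for ties. Queries are evaluated exactly, with the same weights, encodings, and root values in every world. □

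The components are the standard ones (Vaswani et al., 2017): token and position embeddings, softmax attention, residual connections, ReLU feed-forward maps, a linear output map, and optional layer normalization. Other activations are treated in App. A.2.

**Finite roots.** Replacing one root while preserving the law of $T$ amounts to writing $0$ as a finite average of values of a mean-zero vector function $g$. We pair each point where the last coordinate of $g$ is positive with each point where it is not, using weights that cancel this coordinate. The result is a mean-zero function of pairs with one coordinate fewer, so induction applies.

**Finite mechanisms.** Number the possible values $0,\dots,B-1$ and give the $i$th variable the attention key $i\ln B$. Softmax weights that variable in proportion to $B^i$, so attention writes a mechanism's inputs as a base-$B$ numeral. Evaluating the mechanisms then reduces to interpolation on the real line.

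**Counterfactual coverage.** Let $\Omega(\mathcal G,P^*)$ be the compatible SCMs with observational law $P^*$, and let $\Omega_{\mathrm{CaLM}}$ be the simulators with that law. Paired training is included by letting $\mathbf Z$ list the variables of both trajectories.

**Theorem 4** (Counterfactual coverage of `CaLM`)**.** *Let the endogenous domains be finite and let $\Omega(\mathcal G,P^*)$ be nonempty. Allow the simulators any finite root domains, any root marginals, and sufficient Transformer capacity. Let $Q$ be a joint query, or a conditional query whose conditioning event has positive probability throughout $\Omega(\mathcal G,P^*)$. Then*
$$\mathcal I_Q(\Omega_{\mathrm{CaLM}})=\Big[\inf_{\mathcal M\in\Omega(\mathcal G,P^*)}P^{\mathcal M}(Q),\ \sup_{\mathcal M\in\Omega(\mathcal G,P^*)}P^{\mathcal M}(Q)\Big]. \tag{2}$$
*Hence $\delta_Q(\Omega_{\mathrm{CaLM}})=0$ for every $\mathcal M^*\in\Omega(\mathcal G,P^*)$, and no shorter closed interval covers all these SCMs. Moreover, two layers, one head, and embedding width six are sufficient capacity when the feed-forward width is unrestricted.* □

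The last sentence is an addition to Theorem 6 of Anonymous (2026). App. A contains the entire proof.

## 4 Comparison with Earlier Proofs

The only earlier proof of the coverage theorem that we know is the original. It combines the canonical representation theorem of Zhang et al. (2022) with a Transformer construction (Anonymous, 2026, Lemma 10). A stronger baseline replaces the canonical theorem by the root-by-root argument of Rosset et al. (2018), applied to $T$. We keep the outline of that baseline and simplify the three steps that carry its work.

| Step | Earlier arguments | This proof |
|---|---|---|
| A mean is a finite average | Supporting hyperplanes and relative interiors (Richter, 1957; Bayer & Teichmann, 2006), or a three-way split, a shear, three recursive calls, and a recombination (Rosset et al., 2018, App. A) | One identity and one recursive call (Eq. 3) |
| Inputs become distinct scalars | Recode variable–value pairs as basis vectors, average them, and choose a separating projection (Anonymous, 2026) | Attention outputs the scalar directly (Eq. 4) |
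| Normalization is harmless | Add reference coordinates, prove that codes stay distinct, and restore them with further positionwise maps (Anonymous, 2026) | Normalization is a factor that tends to $1$ (Eq. 5) |

The original construction spends one embedding coordinate on each variable–value pair. Here the embedding width is constant, and only one feed-forward map is nonzero.

## 5 Conclusion

Counterfactual coverage of `CaLM` follows from an elimination identity and the uniqueness of base-$B$ expansions. The first makes the roots finite, and the second lets a Transformer of fixed depth and embedding width evaluate the original mechanisms.

**Limitations.** Elimination keeps up to $2^d$ values per root when $T$ has $d$ possible values, whereas the earlier arguments give bounds linear in $d$. The coverage theorem needs no such bound. Our network uses real arithmetic and one hidden unit per row of the mechanism tables. Like the original result, it concerns exact population fit and gives no guarantee about training.

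## AI Use Statement

An AI system developed the proofs and wrote this paper. The proofs have not been formally verified.

## Reproducibility Statement

Secs. 2 and 3 state the assumptions, and App. A gives the complete argument. No cited result is used as a step in the proof.

# Appendix

## A Proofs

### A.1 Locality of the Readout

**Proposition 5** (Locality)**.** *The logits at $R_j$ depend on the supplied values only through $(\mathbf{pa}_j,\mathbf u_j)$.* □

*Proof.* Consider $R_j$, the block $C_j$, and the value tokens of $\mathbf{Pa}_j$ and $\mathbf U_j$. No token in this set attends outside it, and all other operations are positionwise. The final states on this set are therefore functions of its initial states, which contain only the values $(\mathbf{pa}_j,\mathbf u_j)$. □

### A.2 Soundness and Expressiveness

**Theorem 6** (Soundness and expressiveness)**.** *The `CaLM` simulators of Theorem 4 and the SCMs compatible with $\mathcal G$ realize the same laws of $T$.* □

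We prepare one lemma for the roots and one for the mechanisms.

**Lemma 7** (Finite averages)**.** *Let $\mu$ be a nonzero finite measure, and let $g$ be a bounded measurable map into $\mathbb R^d$ with $\int g\,d\mu=0$. Then $0$ is a convex combination of finitely many values of $g$.* □

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $\varphi$ be the last coordinate of $g$, and put
$$A_-=\{\varphi\le0\},\qquad A_+=\{\varphi>0\},\qquad \kappa=\int_{A_+}\varphi\,d\mu=-\int_{A_-}\varphi\,d\mu .$$
If $\kappa=0$, then $\varphi=0$ almost everywhere. Restrict to $\{\varphi=0\}$ and apply the induction hypothesis to the other coordinates.

If $\kappa>0$, then $\mu\otimes\mu$ is a nonzero finite measure on $A_-\times A_+$. On this set define
$$\tilde g(a,b)=\varphi(b)\,g(a)-\varphi(a)\,g(b). \tag{3}$$
The last coordinate of $\tilde g$ vanishes identically, and its integral is $\kappa\int_{A_-}g\,d\mu+\kappa\int_{A_+}g\,d\mu=0$. By induction, some finite convex combination of values of $\tilde g$ is zero. Expand it using Eq. 3. Since $\varphi(b)>0$ and $-\varphi(a)\ge0$, the values of $g$ appear with nonnegative coefficients of positive sum. Divide by that sum. □

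**Lemma 8** (Finite mechanisms)**.** *When all domains are finite, any mechanisms $f_j(\mathbf{pa}_j,\mathbf u_j)$, $j=1,\dots,L$, are computed by one Transformer as in Def. 3 with two layers, one head, and embedding width six.* □

*Proof.* Number the endogenous and exogenous variables $1,\dots,n$, and number their possible values $0,\dots,B-1$, with $B\ge2$. Write the input of $f_j$ as $v=(v_i)_{i\in I_j}$. We first omit normalization.

*Attention.* Use one computation token per mechanism, and states $(q,k,y)\in\mathbb R^3$ initialized as
$$\text{value token }i:\ (1,\ i\ln B,\ v_i),\qquad C_j:\ (1,0,0),\qquad R_j:\ (1,0,jB).$$
Each is a token embedding plus a position embedding. In both layers the head has query $q$, key $k$, and value $y$, and it adds its output to $y$. The first feed-forward map is zero.

In layer one, $C_j$ averages its own value $0$ with weight $1$ and the values $v_i$ with weights $B^i$, while $R_j$ receives $0$. In layer two, $R_j$ receives this average. Its last coordinate becomes the *address*
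$$t(j,v)=jB+\frac{\sum_{i\in I_j}B^iv_i}{1+\sum_{i\in I_j}B^i}. \tag{4}$$
The fraction lies in $[0,B)$, so the address determines $j$. It then determines the numerator, whose base-$B$ digits give $v$. Thus all addresses are distinct.

*Lookup.* Sort the addresses as $t_1<\dots<t_N$ and take $t_0<t_1$. The matrix $\big(\mathrm{ReLU}(t_r-t_{s-1})\big)_{r,s=1}^N$ is triangular with positive diagonal. Hence $F(y)=\sum_s w_s\,\mathrm{ReLU}(y-t_{s-1})$ can take any prescribed values at the addresses. Choose $F(t(j,v))=f_j(v)-t(j,v)$, and let the second feed-forward map add $F(y)$ to $y$. Now $R_j$ holds $y=f_j(v)$. Give category $a$ the logit $2ay-a^2q$, which is linear in the state. Since $q=1$, this equals $y^2-(y-a)^2$, so $a=f_j(v)$ wins strictly.

*Normalization.* For $\rho>0$, store each state as $h=(q,\rho k,\rho y,-q,-\rho k,-\rho y)$. This encoding is linear and injective, so the weights above can be rewritten to read and write it. Since $h$ has mean zero, layer normalization with zero bias, gain $\gamma$, and stabilizer $\epsilon\ge0$ sends $h$ to $\gamma h/\sqrt{\|h\|^2/6+\epsilon}$. With $\gamma=\sqrt{1/3+\epsilon}$, it multiplies $(q,k,y)$ by
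$$\sqrt{\frac{1+3\epsilon}{q^2+\rho^2(k^2+y^2)+3\epsilon}}. \tag{5}$$
In the coordinates $(q,k,y)$, the computation depends on $\rho$ only through these factors, wherever the normalizations are placed. At $\rho=0$, every $q$ and every factor equals $1$, and we recover the network above. The logits are continuous at $\rho=0$, and there are finitely many pairs $(j,v)$. Hence one small $\rho>0$ preserves every strict winner. □

*Other architectures.* The decoder selects the category nearest to $y$, so an error below $1/2$ in $F$ is harmless. Any continuous activation that achieves this accuracy therefore works. This includes GELU and SiLU, for which $\sigma(Ky)/K\to\mathrm{ReLU}(y)$ as $K\to\infty$. Extra layers and heads can be given zero output, and a factor $1/\sqrt{d_k}$ in the attention scores is absorbed by the query. For width $D>6$, pad $h$ with zeros and replace $3$ by $D/2$ in $\gamma$ and Eq. 5.

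*Proof of Theorem 6.* By Proposition 5, the roots and readouts of a simulator form a compatible SCM with the same table.

Conversely, take a compatible SCM. Assign each root to a maximal clique containing the variables that receive it, and merge the roots assigned to each clique into one tuple, constant if there are none. We may thus assume that the roots are independent variables $U_1,\dots,U_m$, one for each maximal clique. With $\tau$ ranging over the finitely many values of $T$, define
$$g(u)=\Big(P\big(T(u,U_2,\dots,U_m)=\tau\big)-P(T=\tau)\Big)_\tau .$$
By independence and Fubini's theorem, this bounded map is measurable and $\mathbb E\,g(U_1)=0$. Lemma 7 gives finitely many points $u_r$ and probabilities $p_r$ with $\sum_r p_r\,g(u_r)=0$. This equation says that the law of $T$ is unchanged if $U_1$ instead takes the value $u_r$ with probability $p_r$, independently of the other roots.

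Make this replacement, and repeat it for $U_2,\dots,U_m$, each time in the current model. All roots are now finite. Lemma 8 computes the original mechanisms on these finite domains, which gives a simulator with the required law of $T$. □

### A.3 Counterfactual Coverage

*Proof of Theorem 4.* The law of $T$ determines the observational law, the probability of the conditioning event, and the value of $Q$. Theorem 6 therefore gives
$$\{P^{\mathcal S}(Q):\mathcal S\in\Omega_{\mathrm{CaLM}}\}=\{P^{\mathcal M}(Q):\mathcal M\in\Omega(\mathcal G,P^*)\},$$
with every value defined. Taking the infimum and supremum of this nonempty set gives Eq. 2. The set contains $P^{\mathcal M^*}(Q)$, so the error is zero. Any closed interval containing the set contains its infimum and supremum, and hence contains $\mathcal I_Q(\Omega_{\mathrm{CaLM}})$. Finally, the only simulators we constructed are those of Lemma 8, which proves the capacity claim. □

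## B Related Work

**Counterfactual inference with causal models.** The `CaLM` architecture, the coverage theorem, and the statements of Proposition 5 and Theorem 6 are due to Anonymous (2026), whose locality argument we condense. The division into soundness and expressiveness, and the merging of roots by maximal cliques, follow that paper and Xia et al. (2023). The table $T$ is a form of the response-function variables of Balke & Pearl (1994). Zhang et al. (2022) proved that finite roots preserve all counterfactual distributions. Replacing one root at a time while keeping the mechanisms is the method of Rosset et al. (2018).

**Finite averages.** The statement of Lemma 7 is classical (Richter, 1957). The closest proof we know is that of Rosset et al. (2018, App. A), which also splits on the sign of a coordinate but treats the parts separately. Eq. 3 is the pairing step of Fourier–Motzkin elimination (see Williams, 1986), carried out under a product measure. In one dimension, it is the familiar decomposition of a centered law into centered two-point laws used in Skorokhod embedding (see Pinelis, 2008). We have not seen it iterated to prove Lemma 7.

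**Transformer constructions.** Assigning distinct codes to contexts and then memorizing them is an established strategy (Yun et al., 2020; Kajitsuka & Sato, 2024), which Anonymous (2026) also follows. Svete & Cotterell (2024) encode histories in digits. Kruglyak (2026) and de Feo (2026) use position-dependent attention weights in exact constructions without normalization. The triangular ReLU system appears in Zhang et al. (2017), and selecting the nearest integer by a quadratic score is a standard device. Storing each coordinate beside its negative follows Chiang & Cholak (2022), and bypassing normalization with a dominant constant follows Akyürek et al. (2023). Lemma 8 combines these ideas through the address in Eq. 4, which serves every mechanism at once under the `CaLM` mask.
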